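# Feature Relevance from Higher Moments: A Proof by Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature selection based on the mean squared error can miss features that affect only the uncertainty of a prediction. Hinder, Brinkrolf, and Hammer showed that powers of the label recover them: if the label is compactly supported or satisfies Carleman's condition, then every relevant feature changes a conditional moment. We give a proof of a few lines. It reweights the probability space by a bounded residual and applies moment uniqueness once, to the marginal law of the label. No conditional distributions, polynomial approximation, or case distinctions are needed. The argument covers every label that is determined by its moments, and it identifies exactly the label distributions for which the theorem holds.

**Keywords:** Feature relevance · Conditional independence · Moment problem · Change of measure

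## 1 Introduction

A regression model that reports its own uncertainty needs more information than the conditional mean of the label. For instance, let $Y=X_1+X_2\varepsilon$, where $X_1,X_2,\varepsilon$ are independent and standard normal. The feature $X_2$ is useless for predicting the mean, but it determines the conditional variance. It becomes visible once we predict $Y^2$.

The main theorem of Hinder, Brinkrolf, and Hammer [7, Theorem 2] states that, under a condition on the moments of $Y$, some power $Y^k$ always reveals a relevant feature. The difficulty is that the hypothesis concerns the *marginal* law of $Y$, whereas the conclusion concerns *conditional* laws. The original proof bridges this gap by passing the hypothesis down to suitably chosen conditional laws.

Here we go in the opposite direction. If a feature changes no conditional moment, we use it to reweight the probability space without changing any marginal moment. The hypothesis then applies as it stands.

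Sections 2 and 3 fix the terminology, and Sect. 4 discusses earlier arguments. Section 5 contains the proof and the exact range of the theorem. We then treat other label transformations (Sect. 6), compare the proofs (Sect. 7), and conclude (Sect. 8).

## 2 Moment Determinacy

A real random variable $Y$ is *determinate* if all its moments $m_k=\mathbb E[Y^k]$ are finite and its law is the only probability measure on $\mathbb R$ with these moments. It satisfies *Carleman's condition* if all moments are finite and

$$\sum_{n\ge1} m_{2n}^{-1/(2n)}=\infty .$$

Compact support is a special case, since $|Y|\le c$ makes every term at least $1/c$.

**Carleman's criterion** (see [1]). *A random variable that satisfies Carleman's condition is determinate.*

This classical fact involves neither features nor conditioning, and the original proof also relies on it. We need it only to see that our hypothesis includes that of [7]. For completeness, the Appendix proves it.

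## 3 Feature Relevance

Let $\mathbf X=(X_1,\dots,X_d)$ be the features and $Y$ the real-valued label. Fix an index $i$ and put $C_i=\{1,\dots,d\}\setminus\{i\}$. For $R\subseteq C_i$ and an integrable random variable $U$, write $X_R=(X_r)_{r\in R}$ and

$$\Delta_R U=\mathbb E[U\mid X_i,X_R]-\mathbb E[U\mid X_R].$$

Equalities between random variables are understood almost surely.

Conditional independence $Y\perp\!\!\!\perp X_i\mid X_R$ means that $\Delta_R\mathbf 1_{\{Y\in C\}}=0$ for every Borel set $C$. By linearity and dominated convergence, it implies $\Delta_R\, g(Y)=0$ whenever $g(Y)$ is integrable.

The first of the following notions goes back to Kohavi and John [8], and the second is from [7].

**Definition 1.** The feature $X_i$ is *relevant* to $Y$ if $Y\not\perp\!\!\!\perp X_i\mid X_R$ for some $R\subseteq C_i$.

**Definition 2.** The feature $X_i$ is *$\mathbb E$-relevant* to $U$ if $\Delta_RU\ne0$ for some $R\subseteq C_i$.

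In both definitions, the relevance is *strong* if $R=C_i$ is such a set. It is *weak* if some $R$ is such a set but $C_i$ is not.

## 4 Proof Methods

We first describe the original proof and two alternatives assembled from standard tools. None of them is used later.

**Splitting the feature space** [7] starts from two different conditional laws and locates their difference on a rectangle, using a monotone class argument. It then compares the laws of $Y$ on two or four cells. Compact support is handled by Weierstrass approximation. Carleman's condition is transferred to one of the cells, with a further distinction according to whether its partner cell also satisfies it.

**Disintegration** takes regular conditional laws of $Y$ given $X_R$ and given $(X_i,X_R)$. Markov's inequality and the Borel–Cantelli lemma show that almost all of them inherit Carleman's condition. After discarding the exceptional null sets, one applies Carleman's criterion pointwise.

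**Polynomial density** extends $\Delta_R\,g(Y)=0$ from polynomials to indicators by $L^1$-continuity. The work then lies in showing that polynomials are dense in $L^1(\mathbb P_Y)$. This follows from M. Riesz's $L^2$ density theorem or from Naimark's theorem, which says that polynomials are dense in $L^1(\mu)$ exactly when $\mu$ is an extreme point of the set of measures with the same moments [1, 3]; see also Douglas [6].

Naimark's theorem is the closest ancestor of our argument. Its proof obtains a bounded function $h$ orthogonal to all polynomials from the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, and then considers $(1\pm h)\mu$. We borrow this perturbation, which already appears in Stieltjes' examples of indeterminacy. Our weight is an explicit residual, of the kind Daudin [5] used to characterize conditional independence. Combining these two known ideas makes both duality and approximation unnecessary.

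The unconditional relation between moments and independence has also been studied. Bisgaard and Sasvári [4] examine when factorization of mixed moments implies independence. De Paula [10] uses indeterminate laws to construct dependent variables whose conditional moments are all constant.

## 5 On the Relation of Relevance and Moments

By Sect. 2, the following statement contains [7, Theorem 2].

**Theorem 1.** *Let $Y$ be determinate, for example compactly supported or satisfying Carleman's condition. Then, for every $R\subseteq C_i$,*

$$Y\perp\!\!\!\perp X_i\mid X_R\quad\Longleftrightarrow\quad \Delta_RY^k=0\ \text{ for all }k\ge1. \tag{1}$$

*In particular, a (weakly/strongly) relevant feature is (weakly/strongly) $\mathbb E$-relevant to $Y^k$ for some $k\geq 1$.*

*Proof.* The implication "$\Rightarrow$" was noted in Sect. 3. For "$\Leftarrow$", take any event $A\in\sigma(X_i,X_R)$ and put

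$$W=\mathbf 1_A-\mathbb P(A\mid X_R)\in[-1,1].$$

For integrable $U$, the variables $\mathbb P(A\mid X_R)\,U$ and $\mathbf 1_A\,\mathbb E[U\mid X_R]$ have the same conditional expectation given $X_R$. Hence

$$\mathbb E[WU]=\mathbb E\big[\mathbf 1_A\,(U-\mathbb E[U\mid X_R])\big]=\mathbb E[\mathbf 1_A\,\Delta_RU]. \tag{2}$$

Thus $\mathbb E[WY^k]=0$ for all $k\ge0$. So $d\mathbb Q=(1+W)\,d\mathbb P$ defines a probability measure under which $Y$ has the same moments as under $\mathbb P$, and therefore the same law. For every Borel set $C$, (2) now gives

$$\mathbb E[\mathbf 1_A\,\Delta_R\mathbf 1_{\{Y\in C\}}]=\mathbb Q(Y\in C)-\mathbb P(Y\in C)=0 .$$

As $A\in\sigma(X_i,X_R)$ was arbitrary, $\Delta_R\mathbf 1_{\{Y\in C\}}=0$. This proves (1).

If $R$ witnesses relevance, then by (1) the same $R$ witnesses $\mathbb E$-relevance to some $Y^k$. For a strongly relevant feature we can take $R=C_i$. For a weakly relevant one, (1) also gives $\Delta_{C_i}Y^k=0$, so the $\mathbb E$-relevance is weak. ∎

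**Example 1.** To see the reweighting at work, take the distribution of [7, Example 2]: $X_1$ is uniform on $[-1,1]$, and $Y$ is an independent random sign if $X_1>0$ and zero otherwise. Let $R=\emptyset$ and $A=\{X_1>0\}$, so that $W=\pm\frac12$. The reweighting moves the probabilities of $Y=-1,0,1$ from $(\frac14,\frac12,\frac14)$ to $(\frac38,\frac14,\frac38)$. The law has changed, so some moment must change. Indeed, the second moment rises from $\frac12$ to $\frac34$, and (2) yields $\Delta_\emptyset Y^2\neq0$.

Using both signs of $W$ shows exactly how far the hypothesis can be weakened.

**Theorem 2.** *For a probability measure $\mu$ on $\mathbb R$ with all moments finite, the following are equivalent:*

1. *The conclusions of Theorem 1 hold for every pair $(\mathbf X,Y)$ with $Y\sim\mu$.*
2. *The measure $\mu$ is not the midpoint of two distinct probability measures that both have the moments of $\mu$.*

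*Proof.* Assume the second statement. In the proof of Theorem 1, the laws of $Y$ under $(1+W)\mathbb P$ and $(1-W)\mathbb P$ both have the moments of $\mu$, and their midpoint is $\mu$. Hence both equal $\mu$, which is all that determinacy was used for.

Conversely, let $\mu=(\mu_0+\mu_1)/2$, where $\mu_0\ne\mu_1$ have the same moments. Let $d=1$, let $X_1$ be uniform on $\{0,1\}$, and draw $Y$ from $\mu_{X_1}$. Then $X_1$ is strongly relevant, but $\mathbb E[Y^k\mid X_1]$ is constant for every $k$. ∎

The second statement is Naimark's extremality condition. Thus the density result required by the third method of Sect. 4 is, for each $\mu$, equivalent to the conclusion it is used to prove.

## 6 Application: Other Label Transformations

The method of [7] also uses Legendre and Fourier transformations of the label. Our proof covers these, because it uses no algebraic property of the powers.

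**Corollary 1.** *Let $\mathcal T$ be a family of measurable real or complex functions with $g(Y)$ integrable for all $g\in\mathcal T$. Suppose that $\mathbb P_Y$ is the only probability measure $\nu\le2\,\mathbb P_Y$ with $\int g\,d\nu=\mathbb E[g(Y)]$ for all $g\in\mathcal T$. Then a (weakly/strongly) relevant feature is (weakly/strongly) $\mathbb E$-relevant to $g(Y)$ for some $g\in\mathcal T$.*

*Proof.* Repeat the proof of Theorem 1 with the variables $g(Y)$ in place of $Y^k$, $k\geq1$, and note that $\mathbb Q\le2\,\mathbb P$. ∎

The corollary applies to any polynomial basis if $Y$ is determinate. It applies to $y,\dots,y^{m-1}$ if $Y$ takes only $m$ values, since the Vandermonde matrix is invertible. By uniqueness of Fourier coefficients, it also applies to $e^{\mathbf ik\pi y}$, $k\in\mathbb Z$, if $Y\in(-1,1]$. One endpoint has to be excluded because these functions do not distinguish $-1$ from $1$.

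## 7 Comparison

All four arguments rest on a uniqueness theorem for moments. Table 1 lists what each needs in addition, apart from the basic rules of conditional expectation.

**Table 1.** Additional ingredients and scope of the proofs.

| Method | Additional ingredients | Labels covered |
|---|---|---|
| Splitting [7] | Monotone classes, Weierstrass approximation, transfer of Carleman's condition, case distinctions | Compact or Carleman |
| Disintegration | Regular conditional laws, Markov's inequality, Borel–Cantelli | Compact or Carleman |
| Polynomial density | Hahn–Banach, $L^1$–$L^\infty$ duality, reweighting, $L^1$ approximation | All laws of Theorem 2 |
| This paper | Reweighting | All laws of Theorem 2 |

## 8 Conclusion

The theorem of Hinder, Brinkrolf, and Hammer follows from identity (2) and the inequality $1+W\ge0$. A feature that changes no conditional moment yields reweightings that change no marginal moment. For a determinate label these cannot change the law, and this is conditional independence. The proof treats bounded and unbounded labels together and keeps the conditioning set fixed, so weak and strong relevance are both preserved.

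## Appendix: Carleman's Criterion

The following proof is not new. It is a variant of Bang's real-variable argument [2], as presented in [9, §2], preceded by a standard proof of Carleman's inequality with a non-optimal constant.

Let the probability measures $\mu,\nu$ have the same moments $m_k$, satisfying Carleman's condition. If $m_2=0$, both equal $\delta_0$. Otherwise put

$$M_n=\tfrac12\int|y|^n\,d(\mu+\nu)>0,\qquad a_n=M_{n-1}/M_n .$$

Then $M_0=1$ and $M_{2n}=m_{2n}$, and $(a_n)$ is nonincreasing by Cauchy–Schwarz. The AM–GM inequality and $n!\ge(n/e)^n$ give

$$M_n^{-1/n}=(a_1\cdots a_n)^{1/n}\le\frac e{n^2}\sum_{j\le n}ja_j .$$

Since $\sum_{n\ge j}n^{-2}\le2/j$, summation yields $\sum_nM_n^{-1/n}\le2e\sum_ja_j$. Hence $\sum_j a_j=\infty$.

The function $f(t)=\frac12\int e^{\mathbf ity}\,d(\mu-\nu)(y)$ satisfies $f^{(n)}(0)=0$ and $|f^{(n)}|\le M_n$ for all $n\ge0$. Therefore

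$$B(s)=\sup_{n\ge0,\ |t|\le s}\frac{|f^{(n)}(t)|}{2^nM_n}$$

is nondecreasing, is at most $1$, and vanishes at $s=0$.

Suppose $B(s)\le2^{-N}$ for some $N\ge1$, and put $s'=s+a_N/4$. The terms of $B(s')$ with $n\ge N$ are at most $2^{-N}$. For $n<N$ and $|t|\le s'$, integrating $f^{(n+1)}$ from the nearest point of $[-s,s]$ gives

$$\frac{|f^{(n)}(t)|}{2^nM_n}\le B(s)+\frac{a_N}{2a_{n+1}}B(s')\le2^{-N}+\tfrac12B(s').$$

Taking the supremum shows that $B(s')\le2^{-(N-1)}$.

Starting at $s=0$ and applying this step with $N,N-1,\dots,L+1$, we obtain

$$B\big(\tfrac14(a_{L+1}+\dots+a_N)\big)\le2^{-L}\qquad(N>L\geq0).$$

Letting $N\to\infty$ shows that $B\le 2^{-L}$ everywhere. As $L$ is arbitrary, $f=0$. So $\mu$ and $\nu$ have the same characteristic function and coincide. ∎
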